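# Learnability of Continuous-Time Cascade Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many cascades are needed to learn the influence function of the continuous-time independent cascade model, when no activation times are recorded and each activation is seen only with probability $r$. Proper PAC learnability of this model was left open by He, Xu, Kempe and Liu (2016), even for $r=1$. We prove it for every family of delay distributions. For exponential delays on graphs with $n$ nodes and $m\ge n$ edges, the optimal sample complexity at squared error $\epsilon$ is
$$\tilde\Theta\Big(\min\Big\{\frac n{\epsilon^2},\frac m\epsilon\Big\}+\frac m{nr\epsilon}\Big).$$
The same upper bound holds for the discrete-time models, improving the earlier $\tilde O(n^3m/(\epsilon^2r^4))$. For arbitrary independent delays and for dependent delays, the exponent of $1/\epsilon$ in the last term becomes $3/2$ and $2$, with matching lower bounds over a broad range of parameters.

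## 1 Introduction

News, products and infections pass between people after random delays. The continuous-time independent cascade (CIC) model [Gomez-Rodriguez et al., 2011] is a standard description of such processes. Its influence function gives the probability that a seed set reaches a node before a deadline. The available data are often much poorer than the model: we know who started a cascade and see some of those it reached, but not when. This paper determines how much data of this kind is needed.

**Motivation and related works.** Narasimhan et al. [2015] showed that the discrete-time independent cascade (DIC) model is properly learnable from $\tilde O(n^3m/\epsilon^2)$ final active sets. He et al. [2016] allowed activations to be lost. They proved the bound $\tilde O(n^3m/(\epsilon^2r^4))$ for the DIC model and for the linear threshold model with uniform thresholds (DLT). These are the best bounds we know of, and both require edge parameters bounded away from $0$ and $1$.

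He et al. point out that their argument does not readily extend to the CIC model, even with complete observations. For that model they give an improper learner based on the reachability features of Du et al. [2014]. Its guarantee depends on how well a sampling distribution for the features approximates an unknown true one. One difficulty in continuous time is that influence need not be continuous in the parameters, because a tiny shift in a delay can move a path across the deadline.

We use several existing techniques. Exact simulation of a diffusion by a neural network was used to bound capacity by Narasimhan et al. [2015] and, with piecewise linear comparison units, by Wang and Tong [2022]. We count the behaviors of a network layer by layer, as Bartlett et al. [1998] do. Given the representation of Du et al., the term $n/\epsilon^2$ in our upper bounds is the usual rate for convex aggregation [Tsybakov, 2003]. We also use Maurey's sampling argument [Pisier, 1981] and the method of Assouad [1983]. For a single delay, the exponent $3/2$ is familiar from current status data [Groeneboom and Wellner, 1992].

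**Contribution.** The paper has three parts.

- **Hypothesis design.** A min-plus network of logarithmic depth gives small finite approximations of CIC influence functions, with no smoothness assumption on the delays.
- **Sample complexity.** Every CIC family is properly PAC learnable. The retention rate enters only through an additive term.
- **Optimality.** For exponential delays, we prove a lower bound that matches in $n,m,r,\epsilon$ simultaneously, up to logarithmic factors. We also prove matching bounds for two nonparametric classes, in the ranges stated in Section 4.

Complete proofs appear in the supplementary material.

## 2 Preliminaries

### 2.1 Continuous-time cascade model

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and at most $m$ edges, where $n\le m\le n^2$. Fix a deadline $\tau>0$. A cascade from a seed set $S\subseteq V$ has two stages.

- **Delays.** A random vector $d\in[0,\infty]^E$ is drawn, independently of $S$.
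- **Activation.** A node is active if its shortest-path distance from $S$, under the lengths $d$, is at most $\tau$.

Let $R_d(u,v)$ indicate that the distance from $u$ to $v$ is at most $\tau$. Let $g_d(S,v)$ indicate that $R_d(u,v)=1$ for some $u\in S$. Replacing a delay larger than $\tau$ by $\tau+1$ changes neither function.

**Definition 1.** The *influence function* of a law of $d$ is $f(S,v)=\mathbb E\,g_d(S,v)$.

By conditioning on the set of nodes that reach $v$, we see that $f(\cdot,v)$ is a convex combination of the $2^n$ functions
$$S\mapsto \mathbf 1[S\cap T\ne\emptyset],\qquad T\subseteq V. \tag{1}$$

**Definition 2.** We consider three nested classes of influence functions on $G$.

- In $\mathcal F_{\rm joint}$, the law of $d$ is arbitrary.
- In $\mathcal F_{\rm ind}$, the delays are independent and have arbitrary laws. This is the general CIC model.
- In $\mathcal F_{\rm par}$, the delays are independent, and $d_e$ equals $\theta_{e,1}+\theta_{e,2}\xi_e$ with probability $\pi_e$ and $\infty$ otherwise. The unknowns are $\theta_{e,1},\theta_{e,2}\ge0$, $\pi_e\in[0,1]$ and the law of $\xi_e$. That law lies in a fixed set of laws on $[0,\infty)$ that has, for every $\alpha\in(0,1)$, an $\alpha$-cover of size at most $(2/\alpha)^p$ in Kolmogorov distance. Here $p$ is a constant.

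The class $\mathcal F_{\rm par}$ includes exponential and Rayleigh delays with unrestricted rates. It includes Weibull and Pareto delays with shape in a compact subinterval of $(0,\infty)$. Taking $\theta=0$ gives the DIC model.

### 2.2 Learning settings

We follow He et al. [2016]. Seed sets $S_1,\dots,S_M$ are drawn independently from an unknown distribution $P$. Each starts an independent cascade with active set $A_i$. The learner sees $S_i$ and a set $\tilde A_i$, which contains $S_i$ and retains each other node of $A_i$ independently with a known probability $r\in(0,1]$.

For a distribution $Q$ over seed sets, put
$$\|f\|_Q^2=\mathbb E_{S\sim Q}\,\frac1n\sum_{v\in V}f(S,v)^2 .$$
If $f^*$ is the true influence function, then $\|\hat f-f^*\|_P^2$ is the excess squared loss of $\hat f$ in predicting the complete active set.

The *sample complexity* of a class $\mathcal F$ is the least $M$ for which some learner achieves $\|\hat f-f^*\|_P^2\le\epsilon$ with probability at least $1-\delta$, for every $P$ and every model in the class. The learner is *proper* if $\hat f\in\mathcal F$. We take $\epsilon,\delta\le1/2$. Tildes hide factors polylogarithmic in $n$, $1/\epsilon$ and $1/\delta$.

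## 3 Learnability analysis

We first replace each class by a finite set of hypotheses that works for all seed distributions. We then minimize an empirical risk over this set and project the result back onto the class.

### 3.1 Finite hypothesis space

**Simulating a cascade.** Set $X^0(u,u)=0$, set $X^0(u,v)=d_{uv}$ on edges, and set all remaining entries to $\tau+1$. Define
$$X^{l+1}(u,v)=\min_{x\in V}\big(X^l(u,x)+X^l(x,v)\big). \tag{2}$$
This is the classical repeated squaring computation of distances. After $L=\lceil\log_2n\rceil$ layers, $R_d(u,v)=\mathbf 1[X^L(u,v)\le\tau]$. So a piecewise linear network of logarithmic depth simulates a cascade of any length.

**Lemma 1.** *Let $\Theta\subseteq\mathbb R^D$, and let $d^1,\dots,d^k:\Theta\to[0,\infty)^E$ be affine. As $\theta$ ranges over $\Theta$, the tuple $(R_{d^1(\theta)},\dots,R_{d^k(\theta)})$ takes at most $(kn^4+1)^{D(L+1)}$ values.*

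**Fixing the randomness.** To handle random delays, we run many copies of the network with shared parameters and fixed noise. The number of copies affects the logarithm of the count only logarithmically.

**Lemma 2.** *Let the delays be $d(\theta,\zeta)\in[0,\infty)^E$, where $\zeta$ is a random vector with a fixed law and $d(\cdot,\zeta)$ is affine on $\Theta\subseteq\mathbb R^D$. Let $f_\theta$ be the resulting influence function. For $0<\eta\le1/2$, there is a set of $\exp(O(D\log n\log(nD/\eta)))$ influence functions such that each $f_\theta$ is uniformly within $\eta$ of one of them.*

**Discretizing arbitrary laws.** An arbitrary delay law has infinitely many parameters. Rounding each law and adding the errors over edges would use about $m/\eta$ atoms per edge. With randomized rounding, monotonicity lets us use far fewer.

**Lemma 3.** *For $0<\eta\le1/2$, there is a partition of $(0,1)$ into $J=O(1/\eta+\log m)$ intervals $I_j$ with the following property. Draw independent uniform points $U_{e,j}\in I_j$, and let $\mu_e$ give mass $|I_j|$ to $U_{e,j}$. Then every coordinatewise nonincreasing measurable $\varphi:(0,1)^E\to[0,1]$ satisfies*
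$$\mathbb E\Big(\int\varphi\,d\big(\textstyle\bigotimes_e\mu_e\big)-\displaystyle\int\varphi(u)\,du\Big)^2\le\eta^2 .$$

**Definition 3 (Hypothesis space).** An *$\epsilon$-net* of $\mathcal F$ is a finite set $\mathcal N$ of influence functions such that, for every $f\in\mathcal F$ and every $Q$, some $g\in\mathcal N$ has $\|f-g\|_Q^2\le\epsilon$. It need not be contained in $\mathcal F$.

**Lemma 4.** *Put $\Lambda=\log n\log(n/\epsilon)$. The classes $\mathcal F_{\rm par}$, $\mathcal F_{\rm ind}$ and $\mathcal F_{\rm joint}$ have $\epsilon$-nets with $\ln|\mathcal N|$ bounded, respectively, by*
$$O(m\Lambda),\qquad O\big(m(\epsilon^{-1/2}+\log n)\Lambda\big),\qquad O\big(\min\{n^2,m\log^2n\}/\epsilon\big).$$

### 3.2 Proper ERM

Set $Z_{iv}=1$ for $v\in S_i$, and $Z_{iv}=\mathbf 1[v\in\tilde A_i]/r$ otherwise. Then $\mathbb E[Z_{iv}\mid S_i]=f^*(S_i,v)$. Identify a function $f$ with the array $(f(S_i,v))_{i,v}$, and write
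$$\langle x,y\rangle=\frac1{Mn}\sum_{i,v}x_{iv}y_{iv},\qquad\|x\|_M^2=\langle x,x\rangle .$$
Given an $\epsilon$-net $\mathcal N$ of $\mathcal F$, the learner takes two steps.

1. Choose $\hat g\in\mathcal N$ minimizing $\|\hat g-Z\|_M$.
2. Return $\hat f\in\mathcal F$ with $\|\hat f-\hat g\|_M\le\inf_{f\in\mathcal F}\|f-\hat g\|_M+\sqrt\epsilon$.

### 3.3 Generalization performance

**Lemma 5.** *Let $f^*\in\mathcal F$, $h=\ln(4|\mathcal N|/\delta)$ and $h'=n+\ln(4/\delta)$. If*
$$M\ge\min\Big\{\frac{h'}{\epsilon^2},\frac h\epsilon\Big\}+\frac h{nr\epsilon},$$
*then $\|\hat f-f^*\|_P^2\le676\,\epsilon$ with probability at least $1-\delta$.*

*Proof sketch.* There are two sources of noise. The cascade itself gives bounded noise that may be strongly correlated across nodes. We control it through either (1) or the net. The loss of observations gives noise with variance up to $1/r$, but this noise is conditionally independent across all $Mn$ entries. ∎

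Applying Lemmas 4 and 5 at accuracy $\epsilon/676$ gives the main upper bound.

**Theorem 1.** *Every class $\mathcal F\subseteq\mathcal F_{\rm joint}$, and hence every CIC family, is properly PAC learnable from $O\big((n+\log(1/\delta))/(r\epsilon^2)\big)$ incomplete cascades. The following numbers of cascades also suffice for proper learning.*

| Class | Number of cascades |
|---|---|
| $\mathcal F\subseteq\mathcal F_{\rm par}$ | $\tilde O\big(\min\{n/\epsilon^2,\ m/\epsilon\}+m/(nr\epsilon)\big)$ |
| $\mathcal F\subseteq\mathcal F_{\rm ind}$ | $\tilde O\big(\min\{n/\epsilon^2,\ m/\epsilon^{3/2}\}+m/(nr\epsilon^{3/2})\big)$ |
| $\mathcal F\subseteq\mathcal F_{\rm joint}$ | $\tilde O\big(n/\epsilon^2+m/(nr\epsilon^2)\big)$ |

**Remark 1.** The first row also holds for the DLT model. That model is equivalent to letting each node keep at most one incoming edge, with probabilities equal to the weights [Kempe et al., 2003]. It therefore lies in $\mathcal F_{\rm joint}$. Rounding the weights down to multiples of $\sqrt\epsilon/m$ changes the law of the kept edges by at most $\sqrt\epsilon$ in total variation. This gives a net with $\ln|\mathcal N|=O(m\log(m/\epsilon))$.

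**Remark 2.** The learner need not know the graph. Taking the union of the nets over all graphs with at most $m$ edges adds $O(\min\{n^2,m\log n\})$ to $\ln|\mathcal N|$, which changes none of the bounds.

## 4 Optimality

### 4.1 Hard instances

**Hidden relays.** In the first construction, the seeds reach a collector through $k$ relays. The relays are almost always active by the deadline, so observing them reveals little. Their unobserved arrival times still affect the collector. As a result, about $nk$ parameters must be learned from essentially one bit per cascade.

**Rarely observed blocks.** In the second construction, a constant fraction of the nodes form about $m/n$ blocks. Each block has its own parameters, and a cascade reveals nothing about them unless a node of that block is retained.

### 4.2 Results

**Theorem 2.** *There are constants $c,\epsilon_0,n_0>0$ such that the following holds for $n\ge n_0$, $n\le m\le n^2$, $r\in(0,1]$, $\epsilon\le\epsilon_0$ and $\delta=1/4$. In each case below, there is a graph with $n$ nodes and at most $m$ edges on which every learner, proper or not, needs at least the stated number of cascades.*

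*(a) Exponential delays: $c\min\{m/\epsilon,\ n/(\epsilon^2\log^2(1/\epsilon))\}$.*

*(b) Exponential delays, or the DIC model: $c\,(n+m/(nr))/\epsilon$.*

*(c) The class $\mathcal F_{\rm ind}$, if $m\le n^2\sqrt\epsilon$ and $r\le m/n^2$: $c\,m/(nr\epsilon^{3/2}\log(1/\epsilon))$.*

*(d) The class $\mathcal F_{\rm joint}$, if $\epsilon\ge1/n$: $c\,(n+m/(nr))/\epsilon^2$.*

Together, the two theorems determine the worst-case sample complexity over graphs of a given size, for every $r$.

| Delays | Sample complexity | Additional condition |
|---|---|---|
| Exponential | $\tilde\Theta\big(\min\{n/\epsilon^2,m/\epsilon\}+m/(nr\epsilon)\big)$ | none |
| Independent | $\tilde\Theta\big(n/\epsilon^2+m/(nr\epsilon^{3/2})\big)$ | $n/\epsilon\le m\le n^2\sqrt\epsilon$ |
| Dependent | $\tilde\Theta\big(n/\epsilon^2+m/(nr\epsilon^2)\big)$ | $\epsilon\ge1/n$ |

The second row uses (a) and (c). When $r>m/n^2$, its second term is smaller than its first, so (a) suffices.

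For exponential delays, missing observations leave the worst-case rate unchanged as long as $r\ge\max\{1/n,\epsilon m/n^2\}$. On sparse graphs, this allows all but a $1/n$ fraction of the activations to be lost.

## 5 Further discussions

We have shown that CIC influence functions are properly learnable, and we have found their sample complexity for exponential delays up to logarithmic factors. As with the earlier proper learnability results for these observations, the guarantee concerns sample size. Our learner is not claimed to run in polynomial time.

Two statistical gaps remain. For arbitrary independent delays, the bounds need not match outside the stated range. For the DIC model with complete observations, the sample complexity lies between $\Omega(n/\epsilon)$ and $\tilde O(\min\{n/\epsilon^2,m/\epsilon\})$. The hidden relays depend on a deadline, so they do not close this gap.

# Supplementary Materials

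## A Proofs

We use the Hoeffding, Bernstein, Chernoff, Efron–Stein and Pinsker inequalities in their usual forms [Boucheron et al., 2013].

### A.1 Proof of Lemma 1

We need the following consequence of Sauer's lemma.

**Fact 1** [Dudley, 1978]. *A list of $N$ weak affine inequalities on $\mathbb R^D$ has at most $(N+1)^D$ truth patterns.*

We show by induction that $\Theta$ can be split into at most $(kn^4+1)^{Dl}$ parts, on each of which all entries of $X^l$, in all $k$ copies, are affine in $\theta$. This is true for $l=0$.

Within one part, compare every ordered pair of candidates in every minimum in (2). These comparisons are at most $kn^4$ affine inequalities. Their truth pattern determines a minimizer for each entry. Splitting the part by this pattern makes $X^{l+1}$ affine, and Fact 1 bounds the number of new parts.

Finally, apply Fact 1 within each part to the $kn^2$ tests $X^L(u,v)\le\tau$. ∎

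### A.2 Proof of Lemma 2

**Fact 2** [Devroye et al., 1996, Theorem 12.5]. *Suppose a family of events cuts out at most $\Pi(k)$ subsets of any $k$ points. For $k$ independent samples, the probability that some event has empirical frequency more than $\eta$ away from its probability is at most $8\Pi(k)e^{-k\eta^2/32}$.*

Consider the events $\{\zeta:g_{d(\theta,\zeta)}(S,v)=1\}$, indexed by $(\theta,S,v)$. By Lemma 1,
$$\Pi(k)\le n2^n(kn^4+1)^{D(L+1)}.$$
The bound in Fact 2 is therefore below $1$ for some $k=(nD/\eta)^{O(1)}$. So there are fixed points $\zeta_1,\dots,\zeta_k$ with
$$\Big|f_\theta(S,v)-\frac1k\sum_{i=1}^kg_{d(\theta,\zeta_i)}(S,v)\Big|\le\eta\qquad\text{for all }\theta,S,v .$$
Each average is an influence function. By Lemma 1, there are at most $(kn^4+1)^{D(L+1)}$ distinct averages. ∎

### A.3 Proof of Lemma 3

**The partition.** Put $t_0=0$ and $t_1=\eta^2/m$. Continue with $t_{j+1}=\min\{1/2,\ t_j+\eta\sqrt{t_j}\}$ until $1/2$ is reached, and then reflect the points about $1/2$. Let $I_j$ have endpoints $t_{j-1}$ and $t_j$.

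Before the last step of the recursion, $t_j$ at least doubles while $t_j\le\eta^2$, and afterwards $\sqrt{t_j}$ grows by at least $\eta/3$ per step. Hence $J=O(1/\eta+\log m)$. For $1<j<J$, each endpoint $t$ of $I_j$ satisfies
$$|I_j|^2\le\eta^2\min\{t,1-t\}\le2\eta^2t(1-t). \tag{3}$$

**The variance.** Let $W=\int\varphi\,d(\bigotimes_e\mu_e)$. The measures $\mu_e$ are independent, and the mean of each is the uniform law. Thus $\mathbb EW=\int\varphi(u)\,du$, and it remains to bound $\operatorname{Var}W$.

Let $\psi_e(u)$ be the integral of $\varphi$ against $\bigotimes_{e'\ne e}\mu_{e'}$, with coordinate $e$ fixed to $u$. This function is nonincreasing and does not depend on the points $U_{e,j}$. We have $W=\sum_j|I_j|\psi_e(U_{e,j})$. Put
$$\Delta_{e,j}=\psi_e(U_{e,j})-\psi_e(U_{e,j+1})\ge0.$$
Under $\mu_e$, the function $\psi_e$ equals a constant plus $\sum_{j<J}\Delta_{e,j}\mathbf 1[u\le t_j]$. These indicators have nonnegative covariances, so
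$$\operatorname{Var}_{\mu_e}\psi_e\ge\sum_{j<J}\Delta_{e,j}^2\,t_j(1-t_j). \tag{4}$$
In $L^2(\bigotimes_e\mu_e)$, the functions $\psi_e(u_e)-W$ are the projections of $\varphi-W$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$\sum_e\operatorname{Var}_{\mu_e}\psi_e\le\tfrac14. \tag{5}$$

Let $V_{e,j}$ be the variance of $W$ conditional on all points except $U_{e,j}$. For $1<j<J$, the value $\psi_e(U_{e,j})$ lies between $\psi_e(U_{e,j+1})$ and $\psi_e(U_{e,j-1})$. Therefore
$$V_{e,j}\le\tfrac14|I_j|^2(\Delta_{e,j-1}+\Delta_{e,j})^2\le\tfrac12|I_j|^2(\Delta_{e,j-1}^2+\Delta_{e,j}^2).$$
By (3), (4) and (5), these terms sum to at most $2\eta^2\sum_e\operatorname{Var}_{\mu_e}\psi_e\le\eta^2/2$. The terms with $j\in\{1,J\}$ sum to at most $2m(\eta^2/m)^2/4\le\eta^2/2$. The Efron–Stein inequality now gives $\operatorname{Var}W\le\mathbb E\sum_{e,j}V_{e,j}\le\eta^2$. ∎

### A.4 Proof of Lemma 4

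Put $\eta=\sqrt\epsilon/2$.

**Parametric delays.** Fix all delays except $d_e$. A simple path uses $e$ at most once, so the event $g_d(S,v)=1$ is certain, impossible, or of the form $\{d_e\le t\}$. Changing the distribution function of $d_e$ by at most $\alpha$ therefore changes each $f(S,v)$ by at most $\alpha$.

Take $\alpha=\eta/(2m)$. Round each $\pi_e$ down to a multiple of $\alpha$, and move the law of each $\xi_e$ to the $\alpha$-cover. This changes $f$ by at most $\eta$ everywhere. There are $\exp(O(m\log(m/\eta)))$ rounded choices.

For each choice, let $\zeta$ consist of the variables $\xi_e$ and the indicators of infinite delays. After replacing $\infty$ by $\tau+1$, the delays are affine in at most $2m$ parameters. Apply Lemma 2 to each choice and take the union of the resulting sets.

**Independent delays.** Consider the family in which edge $e$ independently has delay $\theta_{e,j}$ with probability $|I_j|$. Lemma 2 applies with $D\le mJ$, where $\zeta$ lists the chosen indices. It gives a set $\mathcal N$ of the required size.

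Let $f\in\mathcal F_{\rm ind}$, and let $F_e^{-1}$ be the quantile function of its delay $\min\{d_e,\tau+1\}$. Set $\theta_{e,j}=F_e^{-1}(U_{e,j})$. Apply Lemma 3 to
$$\varphi(u)=g_{(F_e^{-1}(u_e))_e}(S,v).$$
It gives $\mathbb E(f_\theta(S,v)-f(S,v))^2\le\eta^2$ for every $(S,v)$. For any $Q$, some $\theta$ thus has $\|f_\theta-f\|_Q\le\eta$. A member of $\mathcal N$ is then within $2\eta=\sqrt\epsilon$ of $f$.

**Dependent delays.** Lemma 1 with $k=1$ and $\theta=d$ shows that there are at most $\exp(O(m\log^2n))$ matrices $R_d$. There are also at most $2^{n^2}$. Let $\mathcal N$ contain all averages of $\lceil1/\epsilon\rceil$ functions $g_d$. Drawing these delay vectors independently from the law defining $f$ gives an unbiased estimate of each $f(S,v)$ with variance at most $\epsilon$. Averaging over $(S,v)$ proves the net property. ∎

### A.5 Proof of Lemma 5

Call $M\ge h/\epsilon$ case A and $M\ge h'/\epsilon^2$ case B. At least one holds, and we fix it. In both cases $Mnr\ge h/\epsilon$.

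**Empirical error.** Condition on the seed sets, and choose $g^\circ\in\mathcal N$ with $\|g^\circ-f^*\|_M^2\le\epsilon$. Put $Y_{iv}=\mathbf 1[v\in A_i]$ and $x=\|\hat g-f^*\|_M$. The choice of $\hat g$ gives
$$x^2\le\epsilon+2\langle Z-Y,\hat g-g^\circ\rangle+2\langle Y-f^*,\hat g-g^\circ\rangle. \tag{6}$$
Below, $w$ ranges over the arrays $g-g^\circ$ with $g\in\mathcal N$, so $|w_{iv}|\le1$.

Given $Y$, the entries of $Z-Y$ are independent and centered. Their variances and absolute values are at most $1/r$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/4$ every $w$ satisfies
$$\langle Z-Y,w\rangle\le\|w\|_M\sqrt{\frac{2h}{Mnr}}+\frac h{Mnr}\le\sqrt{2\epsilon}\,\|w\|_M+\epsilon .$$

In case A, consider the variables $\frac1n\sum_v(Y_{iv}-f^*(S_i,v))w_{iv}$. They are centered and independent over $i$. The $i$th ranges over an interval of length at most $\frac1n\sum_v|w_{iv}|$, and the squares of these lengths sum to at most $M\|w\|_M^2$. By Hoeffding's inequality, with probability at least $1-\delta/4$ every $w$ satisfies $\langle Y-f^*,w\rangle\le\sqrt\epsilon\,\|w\|_M$.

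In case B, Hoeffding's inequality gives, with probability at least $1-\delta/4$,
$$\Big|\frac1M\sum_i(Y_{iv}-f^*(S_i,v))\mathbf 1[S_i\cap T\ne\emptyset]\Big|\le\sqrt{h'/M}\le\epsilon$$
for all $n2^n$ pairs $(v,T)$. By (1), $|\langle Y-f^*,g\rangle|\le\epsilon$ for every influence function $g$. Hence $\langle Y-f^*,w\rangle\le2\epsilon$.

Since $\|\hat g-g^\circ\|_M\le x+\sqrt\epsilon$, inequality (6) gives $x^2\le5\sqrt\epsilon\,x+12\epsilon$ in either case. Thus $x\le7\sqrt\epsilon$. Because $f^*\in\mathcal F$, the projection step gives
$$\|\hat f-f^*\|_M\le2x+\sqrt\epsilon\le15\sqrt\epsilon .$$

**Population error in case A.** For fixed $g$, the quantity $\|g-f^*\|_M^2$ is an average of $M$ independent variables in $[0,1]$. By the lower Chernoff bound, with probability at least $1-\delta/4$ every $g\in\mathcal N$ satisfies
$$\|g-f^*\|_P^2\le\max\{8\epsilon,\ 2\|g-f^*\|_M^2\}.$$
Apply the net property to $\hat f$, with $Q$ the equal mixture of $P$ and the empirical seed distribution. This gives $g\in\mathcal N$ within $\sqrt{2\epsilon}$ of $\hat f$ in both norms. Then $\|g-f^*\|_M\le17\sqrt\epsilon$, and
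$$\|\hat f-f^*\|_P\le\sqrt{2\epsilon}+17\sqrt{2\epsilon}\le26\sqrt\epsilon.$$

**Population error in case B.** Consider the $4^n$ events that $S$ meets both $T$ and $T'$. With probability at least $1-\delta/4$, all their empirical frequencies are within $\epsilon$ of their probabilities. By (1), at each node the products $\hat f^2$, $\hat ff^*$ and $(f^*)^2$ are convex combinations of the indicators of these events. Therefore
$$\|\hat f-f^*\|_P^2\le\|\hat f-f^*\|_M^2+4\epsilon\le229\epsilon.$$

Each case uses three events, each failing with probability at most $\delta/4$. ∎

### A.6 Proof of Theorem 1

A net of a class is also a net of each subclass. Use the nets of Lemma 4 at accuracy $\epsilon/676$ in Lemma 5. The three bounds on $\ln|\mathcal N|$ give the three rows. The bound $\ln|\mathcal N|=O(n^2/\epsilon)$ gives the first assertion. ∎

### A.7 Proof of Theorem 2

We use the following form of Assouad's method. Write $|\sigma-\sigma'|$ for Hamming distance.

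**Lemma 6.** *Let models indexed by $\sigma\in\{0,1\}^N$ share a graph and a seed distribution $P$, and suppose*
$$\|f^\sigma-f^{\sigma'}\|_P^2\ge32\epsilon\,|\sigma-\sigma'|/N\qquad\text{for all }\sigma,\sigma'. \tag{7}$$
*Suppose that whenever $|\sigma-\sigma'|=1$, the laws of one observation have KL divergence at most $\kappa$ in at least one direction. Then learning with $\delta=1/4$ requires $M>1/(8\kappa)$.*

*Proof.* Suppose $M\le1/(8\kappa)$. By Pinsker's inequality, neighboring models give sample laws within total variation distance $1/4$. Draw $\sigma$ uniformly, and let $f^{\hat\sigma}$ be a member of the family nearest to $\hat f$. Each bit of $\hat\sigma$ is wrong with probability at least $3/8$. Hence $|\hat\sigma-\sigma|>N/8$ with probability at least $2/7>1/4$. On this event,
$$\|\hat f-f^\sigma\|_P^2\ge\tfrac14\|f^{\hat\sigma}-f^\sigma\|_P^2>\epsilon.\qquad∎$$

The constructions share three tools.

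*Bernoulli divergence.* We have $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$.

*Zero delays.* We allow zero delays in exponential models, as limits of rates tending to infinity. In the limit, no path has length exactly $\tau$ with positive probability. So the influence functions converge, and the laws of the finite sample converge in total variation. A learning guarantee for all finite rates therefore holds in the limit as well.

*Keys.* Given $k\ge1$, identify $[k]$ with distinct nonzero vectors in a binary vector space of size at most $2k$. Call the vectors $j$ of this space *keys*, and put $B_j=\{\omega\in[k]:j\cdot\omega=1\}$. For uniform $j$, the indicators of $\omega\in B_j$ are pairwise independent fair bits. Thus
$$\mathbb E_j\Big(\sum_{\omega\in B_j}y_\omega\Big)^2\ge\frac14\sum_\omega y_\omega^2\qquad\text{for all }y\in\mathbb R^k. \tag{8}$$

Throughout, $a=\lfloor n/8\rfloor$. We pad graphs with isolated nodes and rescale time as convenient.

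#### Hidden relays: part (a)

We may give the learner complete active sets. Let $\tau=1$ and
$$k=\min\Big\{\Big\lceil\frac m{32n}\Big\rceil,\ \Big\lfloor\frac{c_1}{\epsilon\log^2(1/\epsilon)}\Big\rfloor\Big\},\qquad\lambda=4\ln(ek),$$
where $c_1$ is a small constant. For small $\epsilon$ and large $n$, we have $1\le k\le a/2$. Put $\lambda_i=\lambda(1+\gamma i)$ for $i\in\{0,1\}$, where $\gamma\in(0,1]$ is chosen below.

The graph has $a$ sources $u$, a node for each key $j$, $k$ relays $\omega$, a collector $z$, and $\lfloor n/2\rfloor$ leaves. Its edges are:

- $u\to\omega$, with rate $\lambda_{\sigma_{u\omega}}$;
- $j\to\omega$ for $\omega\notin B_j$, with zero delay;
- $\omega\to z$, with rate $1/k$;
- $u\to z$, with rate $1$;
- from $z$ to every leaf, with zero delay.

There are at most $n$ nodes and at most $2ak+k+a+n/2\le m$ edges. The seed set is $\{u,j\}$, with $u$ and $j$ independent and uniform. There are $N=ak$ bits.

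**Separation.** Let $\beta_i=\mathbb E\exp(-(1-T)_+/k)$, where $T$ is exponential with rate $\lambda_i$. This is the probability that a relay reached at time $T$ fails to reach $z$ by the deadline. It lies in $[e^{-1/k},1]$. Integration by parts gives
$$\beta_0-\beta_1=\frac1k\int_0^1e^{-(1-t)/k}e^{-\lambda t}(1-e^{-\gamma\lambda t})\,dt .$$
For an upper bound, use $1-e^{-y}\le y$. For a lower bound, restrict to $t\le1/\lambda$ and use $1-e^{-y}\ge y/2$ on $[0,1]$. We get
$$\frac{\gamma}{4e^2k\lambda}\le\beta_0-\beta_1\le\frac\gamma{k\lambda}. \tag{9}$$
By independence,
$$1-f^\sigma(\{u,j\},z)=e^{-1}e^{-(k-|B_j|)/k}\prod_{\omega\in B_j}\beta_{\sigma_{u\omega}}\in[e^{-2},e^{-1}]. \tag{10}$$
Taking logarithms, and using $\ln(\beta_0/\beta_1)\ge\beta_0-\beta_1$, gives
$$|f^\sigma-f^{\sigma'}|(\{u,j\},z)\ge e^{-2}(\beta_0-\beta_1)\Big|\sum_{\omega\in B_j}(\sigma_{u\omega}-\sigma'_{u\omega})\Big| .$$
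The collector and its leaves have the same status and make up at least half the nodes. By (8) and (9),
$$\|f^\sigma-f^{\sigma'}\|_P^2\ge\frac{c_0\gamma^2}{k\lambda^2}\cdot\frac{|\sigma-\sigma'|}N,\qquad c_0=\frac{e^{-8}}{128}.$$
Set $\gamma^2=32\epsilon k\lambda^2/c_0$. This is at most $1$ if $c_1$ is small enough, and (7) holds.

**Information.** Flipping $\sigma_{u\omega}$ matters only if $u$ is a seed and $\omega\in B_j$. Condition on such a seed set. The observation is determined by the independent statuses of the relays and the status of $z$.

Relay $\omega$ is inactive with probability $x_i=e^{-\lambda_i}$, and $|x_0-x_1|\le\gamma\lambda e^{-\lambda}$. Its status contributes
$$\mathrm{KL}(\mathrm{Ber}(x_1)\,\|\,\mathrm{Ber}(x_0))\le2\gamma^2\lambda^2e^{-\lambda}.$$
The other relays contribute nothing.

Given the relay statuses, the probability that $z$ is inactive is again given by (10), with modified factors. An inactive relay has factor $1$, and an active relay in $B_j$ has factor $\tilde\beta_i=(\beta_i-x_i)/(1-x_i)\in[e^{-1/k},1]$. So this probability stays in $[e^{-2},e^{-1}]$. The flip changes it by at most
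$$|\tilde\beta_0-\tilde\beta_1|=O\big(\gamma/(k\lambda)+\gamma\lambda e^{-\lambda}\big).$$
Our choice of $\lambda$ gives $\lambda^4e^{-\lambda}=O(k^{-2})$. The source $u$ is a seed with probability $1/a$, so the chain rule gives
$$\kappa=O\Big(\frac{\gamma^2}{ak^2\lambda^2}\Big)=O\Big(\frac\epsilon{ak}\Big).$$
Lemma 6 yields $M=\Omega(nk/\epsilon)$, which proves (a).

#### Rarely observed blocks: parts (b)–(d)

Let $q$ be $1$ or $\lceil m/(8n)\rceil$, and let $\ell=\lfloor n/(2q)\rfloor$. Then $q\ell\ge n/4$. The graph has $a$ sources and $q$ *blocks*. Each block consists of a hub $b$ with edges to $\ell$ leaves of its own. Every source has an edge to every hub. In part (d) we add at most $a$ key nodes, each with an edge to every hub. There are at most $n$ nodes and at most $2aq+q\ell\le m$ edges.

Each seed set contains one uniform source $u$. In all three constructions, the blocks are independent given the seeds.

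Generate the observation by marking every node independently with probability $r$ and showing the statuses of the marked nodes. We also reveal the marks, which can only increase KL divergence. The probability that a given source is a seed and a given block has a marked node is at most
$$\chi=\min\{1,r(\ell+1)\}/a .$$
For $q=1$, we have $\chi=O(1/n)$. For $q=\lceil m/(8n)\rceil$, we have $\ell\le4n^2/m$ and $\chi=O(nr/m)$. The better choice gives
$$1/\chi=\Omega(n+m/(nr)). \tag{11}$$

**Part (b).** The seed set is $\{u\}$, and the leaves have zero delay. Let the edge $u\to b$ transmit by the deadline with probability $1/2+\gamma\sigma_{ub}$, where $\gamma=\sqrt{128\epsilon}\le1/4$. Both exponential delays and the DIC model can realize this.

With $N=aq$, the squared distance is at least $(\gamma^2/4)|\sigma-\sigma'|/N$, so (7) holds. All nodes in a block have the same status, so $\kappa=O(\chi\gamma^2)$. Lemma 6 and (11) prove (b).

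**Part (c).** The seed set is $\{u\}$. Take $q=\lceil m/(8n)\rceil$, $K=\lfloor1/(144\sqrt\epsilon)\rfloor$ and $\tau=2K+1$. The hypotheses give $\ell\ge2n^2/(9m)\ge K$ and $r\ell\le4$.

The delay of $u\to b$ has mass $1/3$ at each of $0$ and $\tau$. For every $s\in[K]$, it also has mass
$$\frac{1+\sigma_{ubs}}{9K}\ \text{ at }2s-1,\qquad\frac{2-\sigma_{ubs}}{9K}\ \text{ at }2s .$$
In particular, every hub is always active.

In each block, form $K$ groups of $\lfloor\ell/K\rfloor$ leaves, and give any remaining leaves infinite delay. The leaves of group $s$ have delay $\tau-(2s-1)$. They are active exactly when their hub is reached by time $2s-1$.

Flipping $\sigma_{ubs}$ changes the activation probability of this group by $1/(9K)$ and changes no other activation probability. The groups contain at least $n/8$ nodes in total. With $N=aqK$, we obtain
$$\|f^\sigma-f^{\sigma'}\|_P^2\ge\frac1{648K^2}\cdot\frac{|\sigma-\sigma'|}N,$$
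which implies (7).

The flip affects the observation only if $u$ is the seed and group $s$ of block $b$ has a marked leaf. This has probability at most $r\ell/(aK)$. Condition on this event and on all marks. Let $\rho$ be the least value of $|s'-s|$ over the other groups $s'$ of this block that have a marked leaf. Put $\rho=K$ if there are none.

The marked groups cut the time axis into intervals, and the observation reveals which interval contains the delay. The flip moves mass $1/(9K)$ between the two intervals adjacent to the cut at $2s-1$. Each of these has mass at least $\rho/(9K)$. Bounding KL divergence by chi-squared divergence, the conditional divergence is at most $2/(9K\rho)$.

Marks in different groups are independent, so
$$\mathbb E\frac1\rho\le\frac1K+\sum_{s'\ne s}\frac{r\ell/K}{|s'-s|}=O\Big(\frac{\log(2K)}K\Big).$$
It follows that
$$\kappa=O\Big(\frac{r\ell\log(2K)}{aK^3}\Big)=O\Big(\frac{nr\epsilon^{3/2}\log(1/\epsilon)}m\Big),$$
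and Lemma 6 proves (c).

**Part (d).** Let $k=\lfloor1/(8192\epsilon)\rfloor$. Since $\epsilon\ge1/n$, there are at most $2k\le a$ keys. The seed set is $\{u,j\}$, where $j$ is an independent uniform key. The leaves have zero delay.

Independently for each hub $b$, generate its incoming delays as follows. With probability $1/2$, all are infinite. Otherwise draw a uniform $\omega\in[k]$. The edge $j\to b$ then has zero delay if $\omega\notin B_j$. Each edge $u\to b$ independently has zero delay with probability $(1+\sigma_{ub\omega})/2$. All other incoming delays are infinite.

Every node of the block is therefore active with probability
$$\frac12-\frac1{4k}\sum_{\omega\in B_j}(1-\sigma_{ub\omega})\in\Big[\frac14,\frac12\Big].$$
With $N=aqk$, inequality (8) gives
$$\|f^\sigma-f^{\sigma'}\|_P^2\ge\frac1{256k}\cdot\frac{|\sigma-\sigma'|}N,$$
so (7) holds. All nodes in a block have the same status, and one flip changes its probability by at most $1/(4k)$. Hence $\kappa=O(\chi/k^2)$. Lemma 6 and (11) prove (d). ∎
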